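# The price of the ideal resolution level in the convolution structure density model

Claude

*Autonomous unpublished manuscript*

**Abstract:** The oracle inequality for Cao's data-driven wavelet estimator contains a monotone envelope of the bias. We determine how far the envelope can be replaced by the bias itself, up to factors $n^{o(1)}$. We work with Meyer wavelets, $L^p$ risk with $1\le p<\infty$, and bounded compactly supported densities in a Besov ball $B^s_{r,q}$ of sufficiently large radius. The noise satisfies Cao's conditions and, in pure deconvolution, a localized converse condition. Let $n^{-\theta}$ be the minimax rate. On densities whose true-bias oracle bound is at most $n^{-z}$, $\theta\le z<1/2$, the minimax risk is $n^{-(1-\gamma)\theta-\gamma z+o(1)}$ with an explicit $\gamma\in[0,1)$. Cao's estimator attains this rate adaptively. The exponent $\gamma$ vanishes for $s\le 1/r$, and for large $p$ it depends on the fractional part of $s-1/r$.

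**Keywords:** wavelets; Besov spaces; oracle inequality; lower bound; generalized deconvolution model

**Mathematics Subject Classification:** 42C40, 62G07, 62G20

## 1. Introduction and preliminary

A point-wise selection rule tries to imitate an oracle that picks the best smoothing parameter at each point. We ask how close any estimator can come to that oracle in the model of Lepski and Willer [11, 12]. The data $Z_1,\dots,Z_n$ are independent copies of

$$Z=X+\varepsilon Y. \tag{1.1}$$

Here $X,Y,\varepsilon$ are independent, $X$ has an unknown density $f$, $Y$ has a known density $g$, and $\varepsilon$ is Bernoulli with known mean $\alpha\in[0,1]$.

For direct observations, ideal spatial adaptation was formulated by Donoho and Johnstone [5]. Point-wise selection rules were developed by Lepski, Mammen and Spokoiny [10], Goldenshluger and Lepski [7], and Gach, Nickl and Spokoiny [6]. Their oracles use majorants of the bias. The bias itself may vanish at a coarse scale, as Sain and Scott [15] emphasized.

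The closest earlier lower bound is due to Devroye and Lugosi [4]. For $\alpha=0$, nonnegative kernels and $L^1$ loss, they proved that the worst ratio between the risks of a data-based and the ideal variable bandwidth tends to infinity. Our construction follows their idea of using densities for which the oracle has almost no bias.

Partial contamination, $0<\alpha<1$, goes back to Hesse [9]. For general $\alpha$, Lepski and Willer [11, 12] obtained minimax lower bounds and an adaptive kernel estimator. Wavelet selection rules were given by Liu and Wu [13], Cao and Zeng [3] and Cao [2]. The oracle inequality of [2] charges each level with the largest bias over all finer levels.

We prove an inequality for Cao's estimator in terms of the true bias, and show that no estimator can improve its exponents. To our knowledge, these exponents were unknown even for $\alpha=0$.

Write $g^{ft}(t)=\int g(x)e^{-itx}dx$ and $G_\alpha=1-\alpha+\alpha g^{ft}$. Put $\beta(\alpha)=\beta>0$ if $\alpha=1$ and $\beta(\alpha)=0$ otherwise. The notation $A\lesssim B$ means $A\le cB$ with $c$ independent of $n$ and $f$, and $A\sim B$ means $A\lesssim B\lesssim A$. The upper bound uses the conditions of [2]:

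(T1) $|G_\alpha(t)|\gtrsim(1+t^2)^{-\beta(\alpha)/2}$;

(T2) $G_\alpha'$ and $G_\alpha''$ are bounded.

The lower bound, for densities supported in $[-L,L]$, uses a condition that is void when $\alpha<1$:

(T3) If $\alpha=1$, then $g=\sum_\iota\pi_\iota g_\iota$ is a mixture of densities, each supported in an interval of length $L/4$, and $\sum_\iota\pi_\iota|g_\iota^{ft}(t)|^2\lesssim(1+t^2)^{-\beta}$.

A smooth partition of unity verifies (T3) for the Laplace law ($\beta=2$), the Gamma law of shape $\beta$, and every compactly supported $g$ with $|g^{ft}(t)|\lesssim(1+t^2)^{-\beta/2}$.

Throughout, $\phi$ and $\psi$ are a real Meyer scaling function and wavelet in the Schwartz class [14]. They meet the regularity requirement of [2] for all $s$ and $\beta$. The projection $P_j$ onto the $j$th scaling space satisfies

$$P_jF=F\ \text{ if }\operatorname{supp}F^{ft}\subset\{|t|\le2\cdot2^j\},\qquad P_jF=0\ \text{ if }\operatorname{supp}F^{ft}\subset\{|t|\ge5\cdot2^j\}. \tag{1.2}$$

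For $l\ge0$ and $m\in\mathbb Z$, let $\Psi_{lm}(x)=\psi(2^lx-m)$, $c_{lm}=2^l\langle f,\Psi_{lm}\rangle$ and $x_{lm}=2^{-l}m$. For $l=-1$, let $\Psi_{lm}(x)=\phi(x-m)$, $c_{lm}=\langle f,\Psi_{lm}\rangle$ and $x_{lm}=m$. With $Q_lf=\sum_mc_{lm}\Psi_{lm}$ and $P_{-1}=0$, we have $P_j=\sum_{-1\le l<j}Q_l$.

Fix $s>0$ and $r,q\in[1,\infty]$, and put $\sigma=s-1/r$. Let $\mathcal F$ be the set of densities supported in $[-L,L]$ with $\|f\|_{B^s_{r,q}}\le M$ and $\|f\|_\infty\le M$. For $f\in\mathcal F$ and every fixed $K$, standard wavelet estimates [8, 14] give

$$\|c_{l\cdot}\|_{\ell^r}\lesssim2^{-l\sigma},\qquad\|P_jf-f\|_r\lesssim2^{-js},\qquad|c_{lm}|\lesssim\big(1+2^l\operatorname{dist}(x_{lm},[-L,L])\big)^{-K}. \tag{1.3}$$

### 1.1. The ideal resolution level and main results

Put $\mu=\beta(\alpha)+\frac12$ and $\mathcal H=\{0,1,\dots,\lfloor\frac1{2\mu}\log_2\frac n{\ln n}\rfloor\}$. In [2], the linear estimator $\widehat f_j$ has mean $P_jf$, and its stochastic error is majorized by

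$$U_n(j)=\sqrt{\frac{\lambda2^{2j\mu}\ln n}n}+\frac{\lambda2^{j(\mu+1/2)}\ln n}n\sim2^{j\mu}\sqrt{\frac{\ln n}n},\qquad j\in\mathcal H.$$

Cao's estimator $\widehat f_n(x)$ equals $\widehat f_j(x)$ at a level $j\in\mathcal H$ minimizing

$$\max_{j'\in\mathcal H}\Big[|\widehat f_{j\wedge j'}(x)-\widehat f_{j'}(x)|-U_n(j\wedge j')-U_n(j')\Big]_++2U_n(j).$$

The bias and its envelope are $B_j=|P_jf-f|$ and $B_j^*=\max_{j'\in\mathcal H,\,j'\ge j}B_{j'}$. They define two oracles,

$$U_f(x)=\min_{j\in\mathcal H}\{B_j(x)+U_n(j)\},\qquad U_f^*(x)=\min_{j\in\mathcal H}\{B_j^*(x)+U_n(j)\}.$$

Fix $p\in[1,\infty)$, and let $\rho_n(f)$ and $\rho_n^*(f)$ be their norms in $L^p[-L,L]$. The risk of an estimator is $R_n(\tilde f,f)=(E\|\tilde f-f\|_{L^p[-L,L]}^p)^{1/p}$. Under (T1) and (T2), and for a sufficiently large constant $\lambda$ which we now fix, Theorem 1.1 and Proposition 2.1 of [2] give

$$R_n(\widehat f_n,f)\lesssim\rho_n^*(f)\qquad\text{uniformly over }f\in\mathcal F. \tag{1.4}$$

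To see what is possible with $\rho_n$ in place of $\rho_n^*$, we study

$$\mathcal R_n(\rho)=\inf_{\tilde f}\ \sup\{R_n(\tilde f,f):f\in\mathcal F,\ \rho_n(f)\le\rho\},$$

where the infimum runs over all estimators.

With $p_*=r(1+s/\mu)$, the rate exponent of [2] is

$$\theta=\begin{cases}\frac{s}{2(s+\mu)},&p<p_*;\\[2pt] \frac{sr}{2\mu p},&p\ge p_*,\ \sigma\le0;\\[2pt] \frac{\sigma+1/p}{2(\sigma+\mu)},&p\ge p_*,\ \sigma>0.\end{cases}$$

For $\sigma>0$ we have $p_*>1/\mu$. In this case let $k$ be the integer with $k<\sigma\le k+1$, and set

$$\gamma_0=\frac{p\sigma}{p\sigma+1+s/\mu},\qquad\gamma_-=\frac{(p\mu-1)(\sigma-k)}{(p\sigma+1)(k+\mu)},\qquad\gamma_+=\frac{k+1-\sigma}{k+1+\mu},$$

$$\gamma_*=\min\{\gamma_-,\gamma_+\},\qquad\zeta=\frac1{\sigma+\mu}\Big(\frac{s+\mu}{p\mu}-\frac1r\Big).$$

The exponent that governs our problem is

$$\gamma=\begin{cases}0,&\sigma\le0;\\ \gamma_0,&\sigma>0,\ p\le1/\mu;\\ \min\{\gamma_0,\ \zeta+(1-\zeta)\gamma_*\},&\sigma>0,\ 1/\mu<p<p_*;\\ \gamma_*,&\sigma>0,\ p\ge p_*.\end{cases}$$

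In all cases $0\le\gamma<1$ and $\theta<1/2$.

**Theorem 1.1.** *Assume (T3), and let $M$ be sufficiently large in terms of $s,r,q,L$. For every $z\in[\theta,1/2)$ and $\eta>0$, and all large $n$,*

$$\mathcal R_n(n^{-z})\ge n^{-(1-\gamma)\theta-\gamma z-\eta}.$$

**Theorem 1.2.** *Assume (T1) and (T2). For every $\eta>0$, uniformly over $f\in\mathcal F$,*

$$R_n(\widehat f_n,f)\lesssim\rho_n^*(f)\lesssim n^{-(1-\gamma)\theta+\eta}\rho_n(f)^\gamma.$$

**Corollary 1.1.** *Under the assumptions of both theorems, $\mathcal R_n(n^{-z})=n^{-(1-\gamma)\theta-\gamma z+o(1)}$ for $\theta\le z<1/2$, and*

$$\inf_{\tilde f}\sup_{f\in\mathcal F}\frac{R_n(\tilde f,f)}{\rho_n(f)}=n^{\vartheta+o(1)},\qquad\vartheta=(1-\gamma)\Big(\frac12-\theta\Big)>0. \tag{1.5}$$

*The estimator $\widehat f_n$ attains both exponents. If $\sigma>0$, then*

$$\vartheta=\frac12\max\Big\{\frac{\mu}{p\mu\sigma+s+\mu},\ \ \frac{\mu-1/p}{k+\mu}\cdot\frac{pk+1}{p\sigma+1},\ \ \frac{\mu-1/p}{k+1+\mu}\Big\}. \tag{1.6}$$

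**Remark 1.1.** The zone $s\le1/r$, which [2] adds to the classical wavelet results, is extreme. There the densities with an almost parametric oracle are, up to $n^{o(1)}$, as hard to estimate as the whole ball. The same happens for $p\ge p_*$ whenever $s-1/r$ is a positive integer.

**Remark 1.2.** Let $\alpha<1$ and $r=\infty$. For $p=2$ we get $\vartheta=1/(8s+2)$. For $p=8$ we get $\vartheta=9/(64s+8)$ on $1\le s\le7/4$, and $\vartheta=3/40$ on all of $7/4\le s\le2$. Thus the price can stay constant while the smoothness increases.

**Remark 1.3.** By [2, Proposition 2.1], the risk of $x\mapsto\widehat f_{j(x)}(x)$ for the best deterministic function $j(\cdot)$ is $\lesssim\rho_n(f)$. Hence the lower bound in (1.5) also holds with this exact ideal risk in the denominator.

## 2. Two propositions

Write $u(d)=n^{-1/2}d^{-\mu}$ for the noise level at scale $d$. From now on $n$ is large. Constants in $\lesssim$ and $O(\cdot)$ may depend on the small parameters $\eta$ and $\xi$ below. Constants denoted by $C$ do not.

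The first proposition contains the construction. We make the graphs of finitely many coarse projections $P_jf$ run along the polynomial pieces of a narrow spline. The oracle can then trace the spline by switching between these levels, although the data cannot detect it.

**Proposition 2.1.** *Let (T3) hold and $M$ be sufficiently large. Let $\kappa\ge0$ be an integer, and let $\rho,a,\tau,w,h,N,N_1$ be fixed real powers of $n$ with $N\ge1$. Assume that either $N_1=N$, or $N_1=1$ and $\kappa=0$. Put $a_\tau=a(\tau/w)^\kappa$ and $a_h=a(h/w)^\kappa$, and suppose that*

$$\tau\le w,\qquad Nw\le N_1h\le1,\qquad a\le u(w),\qquad a_h\le1,\qquad u(h)\to0, \tag{2.1}$$

$$N^{1/r}a_\tau\le\tau^\sigma,\qquad N^{1/r}a\le w^\sigma,\qquad N_1^{1/r}a_h\le h^\sigma, \tag{2.2}$$

$$\max\{n^{-p/2},\ N_1h\,u(h)^p,\ N\tau a_\tau^p\}\le\rho^p. \tag{2.3}$$

*Then $\mathcal R_n(n^\eta\rho)\ge n^{-\eta}a(Nw)^{1/p}$ for every $\eta>0$ and all large $n$.*

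*Proof.* Let $V=n^\xi$ with $\xi>0$ small. Round $N$ and $N_1$ up to integers, and replace $h,w,\tau,a$ by

$$hV^{-2},\qquad wV^{-4},\qquad\tau V^{-4},\qquad aV^{-2\kappa-4|\sigma|-1}.$$

Now $N_1h\lesssim V^{-2}$ and $Nw\lesssim N_1hV^{-2}$. The inequalities $a\le u(w)$, $a_h\le1$ and (2.2) hold with an extra factor $O(1/V)$ on the right. Condition (2.3) and the quantity $a(Nw)^{1/p}$ deteriorate by at most $V^C$. For small $\xi$, $u(h)$ remains a negative power of $n$.

*Step 1: the bumps.* Fix an integer $d\ge\mu$, large in terms of $\xi$. Let $S$ be the $d$-fold unit-step difference of the cardinal B-spline of degree $\kappa$, supported in $[0,\ell]$ with $\ell=d+\kappa+1$. It has $d$ vanishing moments, and its weak derivative $S^{(\kappa)}$ is a step function. Let $S_\nu$ be the polynomial that agrees with $S$ on $(\nu-1,\nu)$, for $1\le\nu\le\ell+1$. In particular $S_{\ell+1}=0$.

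Choose $\chi\in C_c^\infty(-\frac14,\frac14)$ with integral one and vanishing moments of orders $1,\dots,\kappa$. Let $\widetilde S$ be the convolution of $S$ with $(w/\tau)\chi(w\,\cdot/\tau)$. Then $\widetilde S=S$ at distance more than $\tau/(4w)$ from the knots, and $|\widetilde S-S|\lesssim(\tau/w)^\kappa$ everywhere.

Take sites $y_m=mVh$ for $1\le m\le N_1$. They lie within $O(1/V)$ of the origin. For $1\le m\le N$, put $z_m=y_m$ if $N_1=N$, and $z_m=y_1+m(\ell+1)w$ otherwise. The bumps

$$b_m(x)=a\widetilde S\big((x-z_m)/w\big)$$

have disjoint supports, each within $O(hV^{-2})$ of a site, and $\|b_m\|_p^p\sim a^pw$. For $\omega\in\{0,1\}^N$, write $b_\omega=\sum_m\omega_mb_m$.

*Step 2: the background.* Choose a real Schwartz function $\Theta$ with spectrum in $\{1\le|t|\le2\}$ and $\Theta(x)=1+O(|x|^d)$ at zero. This only prescribes finitely many moments of $\Theta^{ft}$. Let $j_\nu=\lceil\log_2(1/h)\rceil+3\nu$ for $0\le\nu\le\ell$. These levels belong to $\mathcal H$, because $u(h)$ is a negative power of $n$. Define $F=\sum_{\nu=1}^\ell F_\nu$, where

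$$F_\nu(x)=a\sum_{m=1}^{N_1}(S_{\nu+1}-S_\nu)\Big(\frac{x-y_m}w\Big)\,\Theta\big(2^{j_\nu}(x-y_m)\big).$$

Each term of $F_\nu$ has the form $a_hH((x-y_m)/h)$, with $H$ in a bounded subset of the Schwartz class. Hence $\|F\|_\infty\lesssim a_h$, and $\|F^{(e)}\|_r\lesssim a_hh^{-e}(N_1h)^{1/r}$ for each fixed $e$.

Multiplication by a polynomial does not enlarge the spectrum. So (1.2) gives $P_{j_{\nu-1}}F-F=-\sum_{\nu'\ge\nu}F_{\nu'}$. Near a site this sum telescopes, and for large $d$ we obtain

$$P_{j_{\nu-1}}F(x)-F(x)=aS_\nu\big((x-z_m)/w\big)+O(1/n),\qquad x\in z_m+[0,\ell w]. \tag{2.4}$$

Here we used the flatness of $\Theta$ for the nearest site and its decay for the other sites. If $N_1\ne N$, the $S_\nu$ are constants, so the shift from $y_1$ to $z_m$ has no effect.

Fix a density $f_0\in C_c^\infty(-L,L)$ that is positive on $[-L/2,L/2]$. We require $M>\max\{\|f_0\|_{B^s_{r,q}},\|f_0\|_\infty\}$. Take $\varphi\in C_c^\infty(-L/2,L/2)$ equal to one near zero, and set

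$$f_\omega=\Big(1-\int\varphi F\Big)f_0+\varphi F+b_\omega.$$

We have $\int F=0$, and $(1-\varphi)F$ is smaller than every power of $n$ in $L^1$ and $L^\infty$. Thus $f_\omega=f_0+F+b_\omega+O(1/n)$ uniformly. Since $a\le a_h=o(1)$, each $f_\omega$ is a density, is bounded by $M$, and is bounded away from zero on $[-L/2,L/2]$.

*Step 3: smoothness.* Fix an integer $e>\max\{s,\kappa+1\}$, and let $\Omega(H,t)$ be the $L^r$ modulus of smoothness of order $e$. Recall from [8] that

$$\|H\|_{B^s_{r,q}}\lesssim\|H\|_r+\sum_{l\ge0}2^{ls}\Omega(H,2^{-l}).$$

The derivative bounds for $F$ give $\|\varphi F\|_{B^s_{r,q}}\lesssim N_1^{1/r}a_hh^{-\sigma}\lesssim1/V$. For the bumps,

$$\Omega(b_\omega,t)\lesssim N^{1/r}\times\begin{cases}a_\tau\tau^{1/r}(t/\tau)^e,&t\le\tau;\\ a(t/w)^\kappa t^{1/r},&\tau\le t\le w;\\ aw^{1/r},&t\ge w.\end{cases}$$

The first line holds because $b_\omega^{(e)}$ is $O(a_\tau\tau^{-e})$ and is supported within $\tau$ of the knots. For the second, the $e$th differences of the unsmoothed splines are $O(a(t/w)^\kappa)$ and are supported within $O(t)$ of the knots, and smoothing is bounded on $L^r$. The third line is the bound for $\|b_\omega\|_r$. By (2.2), $\|b_\omega\|_{B^s_{r,q}}\lesssim(\ln n)/V$. Therefore $f_\omega\in\mathcal F$.

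*Step 4: the oracle.* Let $j_*=\lceil\log_2V\rceil$, so that $j_*\le j_0$. For $j_*\le j\le j_\ell$, smoothness gives $\|P_jf_0-f_0\|_\infty\lesssim1/n$. The vanishing moments give $\|P_jb_\omega\|_\infty\lesssim Na(w/h)^d\lesssim1/n$. Consequently

$$P_jf_\omega-f_\omega=P_jF-F-b_\omega+O(1/n).$$

Choose a level at each $x$ as follows.

- If $x$ is at distance at least $Vh/2$ from all sites, take $j_*$. Here $P_{j_*}F=0$, $F(x)=O(1/n)$ and $b_\omega(x)=0$.
- If $x\in z_m+w(\nu-1,\nu)$ with $\omega_m=1$ and $1\le\nu\le\ell$, take $j_{\nu-1}$ and use (2.4).
- Otherwise take $j_\ell$, for which $P_{j_\ell}F=F$.

The resulting bias is $O(a_\tau+1/n)$ on a set of measure $O(N\tau)$, and $O(1/n)$ elsewhere. Levels other than $j_*$ are used on a set of measure at most $N_1Vh$. Thus

$$\rho_n(f_\omega)^p\lesssim U_n(j_*)^p+N_1Vh\,U_n(j_\ell)^p+N\tau a_\tau^p\lesssim V^C\rho^p. \tag{2.5}$$

*Step 5: testing.* Let $\omega$ and $\omega'$ differ only in coordinate $m$. Consider the chi-square divergence between the corresponding laws of $Z$. If $\alpha<1$, data processing bounds it by $\int b_m^2/f_\omega\lesssim a^2w=a^2w^{2\mu}$.

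If $\alpha=1$, then $f_\omega*g_\iota\gtrsim1$ wherever $b_m*g_\iota\ne0$. By Cauchy–Schwarz, Plancherel and (T3), the divergence is at most

$$\sum_\iota\pi_\iota\int\frac{(b_m*g_\iota)^2}{f_\omega*g_\iota}\lesssim a^2w^{2\beta+1}\int|S^{ft}(t)|^2|t|^{-2\beta}dt\lesssim a^2w^{2\mu}.$$

In both cases it is $o(1/n)$, so the two sample laws are at total variation distance $o(1)$. Assouad's lemma [16, Theorem 2.12], applied on the disjoint supports of the bumps, yields $\max_\omega R_n(\tilde f,f_\omega)^p\gtrsim Na^pw$ for every estimator. Together with (2.5), this proves the proposition once $\xi$ is small enough. □

The second proposition is a converse. It shows that many large wavelet coefficients force the oracle to pay at some scale. For a fixed small $\eta>0$, write $A\preceq B$ if $A\le n^{C\eta}B$ for all large $n$, uniformly over $f\in\mathcal F$. The last bound in (1.3) implies that

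$$N2^{-l}\preceq1\quad\text{whenever $N$ coefficients of level $l$ have modulus at least }n^{-C}. \tag{2.6}$$

We also need the following classical tool.

**Remez inequality** [1]. *If $\Pi$ is a polynomial of degree at most $d$ and $A$ is a subset of positive measure of an interval $I$, then $\sup_I|\Pi|\le(4|I|/|A|)^d\sup_A|\Pi|$.*

**Proposition 2.2.** *Let $\kappa$ be an integer with $0\le\kappa<\sigma$, and let $0<\eta\le\frac12\min\{1,\sigma-\kappa\}$. Suppose that $f\in\mathcal F$ has $N_0\ge1$ coefficients of level $i_0\ge0$ with modulus at least $a_0\ge1/n$. Put $w=2^{-i_0}$. Then there is $h>0$ such that $a=a_0\max\{(h/w)^\kappa,(h/w)^{\kappa+1}\}$ satisfies*

$$N_0h\preceq1,\qquad N_0^{1/r}a\preceq h^\sigma,\qquad N_0h\min\{a,u(h)\}^p\preceq\rho_n(f)^p. \tag{2.7}$$

*Proof.* Write $\rho=\rho_n(f)$, and note that $\rho\ge n^{-1/2}$. Since $\sigma>0$, we may take $f$ continuous, and its wavelet series converges uniformly.

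*Step 1: an extremal level.* Let $A_l(N)$ be the $N$th largest of the numbers $|c_{lm}|$, $m\in\mathbb Z$. By (1.3), $A_l(N)\lesssim2^{-l\sigma}N^{-1/r}$. Let $\varpi$ be the continuous function that vanishes at $i_0$, with slope $\kappa+1-\eta$ to the left of $i_0$ and slope $\kappa+\eta$ to the right. Maximize

$$A_l(N)\,2^{\varpi(l)}(N/N_0)^{1/\eta}\qquad\text{over integers }l\ge-1,\ 1\le N\le N_0.$$

As $\kappa+\eta<\sigma$, the maximum is attained, say at $(i,N)$. Put $h=2^{-i}$ and $b=A_i(N)$. The maximum is at least $a_0\ge1/n$, so the decay of $A_l$ gives $i_0,i\le C\ln n$. It follows that

$$N_0\preceq N,\qquad a\preceq b,\qquad b\ge n^{-C}.$$

The first two assertions of (2.7) now follow from (2.6) and the bound on $A_i(N)$. In particular $N\le n^C$.

Put $\Delta=\lceil\eta\log_2n\rceil$ and $W=2^\Delta$. It remains to prove that

$$Nh\min\{b,u(h)\}^p\preceq\rho^p.$$

If $i\le\Delta$, this follows from $Nh\preceq1$ and $u(h)\preceq n^{-1/2}$. So let $i>\Delta$, and suppose for a contradiction that

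$$\rho^p<W^{-2-p(\kappa+1+\mu)}Nh\min\{b,u(h)\}^p. \tag{2.8}$$

Let $V=n^\xi$ and $T=V^{6/\eta}$, where $\xi=\eta^2/(2\kappa+5+6/\eta)$. Then

$$TW^{-\eta}\le V^{-2\kappa-5},\qquad V^2=o(W). \tag{2.9}$$

Call $c_{lm}$ *exceptional* if $|c_{lm}|>t_l$, where

$$t_l=Tb\,2^{-(\kappa+\eta)(l-i)}\quad(l\ge i),\qquad t_l=Tb\,2^{(\kappa+1-\eta)(i-l)}\quad(l<i).$$

Maximality gives $A_l(\lceil N/V^6\rceil)\le t_l$. Hence each level has fewer than $N/V^6$ exceptional coefficients. Levels beyond $C\ln n$ have none. The total number $N_e$ of exceptional coefficients therefore satisfies

$$N_e\le N/V^5. \tag{2.10}$$

*Step 2: good windows.* For $x\in[-L,L]$, let $j(x)$ be the smallest minimizer in the definition of $U_f(x)$. Outside $[-L,L]$, redefine $U_f(x)=0$ and put $j(x)=-1$. Then $|f(x)-P_{j(x)}f(x)|\le U_f(x)$ everywhere. Moreover, $u(2^{-j(x)})\le U_f(x)$ whenever $j(x)\ge0$.

Among the points $x_{im}$ with $|c_{im}|\ge b$, select $N'\ge N/(5V)$ at mutual distances at least $4Vh$. Attach to each the window $I=[x_{im}-Vh,x_{im}+Vh]$. Discard $I$ if $\int_IU_f^p>4\rho^p/N'$. Also discard it if some exceptional coefficient is centered at distance less than $2Vh$ from $x_{im}$. By (2.10), at least $N'/2$ windows remain. We call them *good*.

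On a good window, $|Q_lf|\lesssim t_l$ for $l\ge i$. Indeed, the coefficients centered at distance less than $Vh$ from the point are not exceptional. The others contribute $O((V2^{l-i})^{-K})$ for every fixed $K$. Summing over levels gives

$$\sup_I|f-P_{i+\Delta}f|\lesssim t:=TbW^{-\kappa-\eta}. \tag{2.11}$$

*Step 3: one projection on each cell.* Cut a good window into equal cells $J$ of length $|J|\sim h/(VW)$. The mean of $U_f^p$ on a cell is $\lesssim V^2W\rho^p/(Nh)$. By (2.8) and (2.9), on at least half of $J$ we have

$$U_f\le W^{-(\kappa+1+\mu)}\min\{b,u(h)\}.$$

At these points $U_f\le t$ and $j(x)\le i-\Delta$. There are only $O(\ln n)$ levels. So some level $j_J\le i-\Delta$ satisfies $|f-P_{j_J}f|\le t$ on a subset of $J$ of measure $\gtrsim|J|/\ln n$.

Since $f$ is bounded, the $d$th derivative of $P_{i+\Delta}f-P_{j_J}f$ is $O((W/h)^d)$. Fix $d$ so large that $V^{-d}\le t$. On the tripled cell $3J$, this function is then within $O(t)$ of a polynomial of degree less than $d$. By (2.11), that polynomial is $O(t)$ on the subset just found. The Remez inequality bounds it by $O(t\ln^dn)$ on $3J$. Using (2.11) again, we get

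$$|f-P_{j_J}f|\le Vt\qquad\text{on }3J\cap I. \tag{2.12}$$

*Step 4: two projections meet and separate.* Join two levels by an edge if they label adjacent cells of $I$. This gives a connected graph with $O(\ln n)$ vertices. For each edge $\{j,j'\}$, (2.12) shows that $D=P_jf-P_{j'}f$ satisfies

$$|D|\le2Vt\qquad\text{on some cell }J\subset I. \tag{2.13}$$

We claim that $\sup_I|D|>b/V$ for some edge. Otherwise, following simple paths in the graph, any fixed label $j$ would satisfy

$$\sup_I|f-P_jf|\lesssim Vt+b(\ln n)/V=o(b).$$

Since $j\le i$, orthogonality gives $c_{im}=2^i\langle f-P_jf,\Psi_{im}\rangle$. The rapid decay of $\psi$ would then give $|c_{im}|=o(b)$, contradicting the choice of the window.

For such an edge, interpolate $D$ at $\kappa+1$ equally spaced points of the cell in (2.13). Lagrange's formula with remainder yields

$$\frac bV<\sup_I|D|\lesssim Vt\,(V^2W)^\kappa+(Vh)^{\kappa+1}\sup_I|D^{(\kappa+1)}|.$$

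By (2.9), the first term on the right is at most $bV^{-4}$. Therefore

$$\sup_I|D^{(\kappa+1)}|\ge\Lambda:=bV^{-\kappa-3}h^{-\kappa-1}. \tag{2.14}$$

*Step 5: counting.* There are $O(\ln^2n)$ pairs of levels. So a single function $D$ satisfies (2.13) and (2.14) in $N''\ge\max\{1,N/V^2\}$ good windows. Its wavelet expansion involves only levels $l<i-\Delta$. The coefficients that are not exceptional contribute to $D^{(\kappa+1)}$, uniformly on $\mathbb R$, at most a constant times

$$\sum_{l<i-\Delta}t_l2^{l(\kappa+1)}\lesssim TbW^{-\eta}h^{-\kappa-1}=o(\Lambda).$$

Thus (2.14) forces $N_e\ge1$. By (2.10), $N\ge V^5$, and hence $N''\ge V^3$.

Approximate $\phi^{(\kappa+1)}$ and $\psi^{(\kappa+1)}$ by Taylor polynomials on a mesh of size about $1/V$ in $[-V,V]$, and by zero outside. With degree less than $d'$, the uniform error is $O(V^{-d'})$. Apply this to each exceptional term of $D^{(\kappa+1)}$. The total error is $O(N_eh^{-\kappa-1}V^{-d'})$, which is $o(\Lambda)$ for a large fixed $d'$. We obtain a piecewise polynomial $\Pi$ of bounded degree, with $O(N_eV^2)$ pieces, such that

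$$\|D^{(\kappa+1)}-\Pi\|_\infty=o(\Lambda).$$

Group the $N''$ windows from left to right into blocks of $\kappa+2$, ignoring any remainder. The convex hulls of the blocks are disjoint. By (2.13), each hull contains $\kappa+2$ points at mutual distances at least $h$ where $|D|\le2Vt$. By the mean value theorem for divided differences, it contains a point where

$$|D^{(\kappa+1)}|\lesssim Vt\,h^{-\kappa-1}=o(\Lambda).$$

Together with (2.14), this shows that $|\Pi|$ takes values on both sides of $\Lambda/2$ in every hull. Each hull therefore contains a breakpoint of $\Pi$, or a root of $\Pi^2=\Lambda^2/4$ in a nonconstant piece. There are $O(N_eV^2)$ such points. Consequently

$$N/V^2\le N''\lesssim N_eV^2\le N/V^3,$$

which is impossible for large $n$. So (2.8) is false, and (2.7) follows. □

## 3. Proofs

Put $\delta_n=n^{-\theta}$ and $N_\rho=(\rho\sqrt n)^{1/\mu}$. For $\sigma>0$ and $N\ge1$, define $\bar w$, $\bar a$ and $\delta(N)$ by

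$$\bar a=u(\bar w)=N^{-1/r}\bar w^\sigma,\qquad\delta(N)^p=N\bar w\bar a^p.$$

Solving these equations gives $\bar a\le n^{-\sigma/(2\sigma+2\mu)}$ and $\delta(N)=n^{-(\sigma+1/p)/(2\sigma+2\mu)}N^{\mu\zeta}$. Hence

$$\begin{aligned}&\zeta\le0\ \text{ and }\ \delta(1)=\delta_n&&\text{if }p\ge p_*,\\ &0<\zeta<1\ \text{ and }\ \delta(N_\rho)=\delta_n(\rho/\delta_n)^\zeta&&\text{if }1/\mu<p<p_*.\end{aligned} \tag{3.1}$$

*Proof of Theorem 1.1.* Take $\eta<1/2-z$ and $\rho=n^{-z-\eta}$, so that $n^{-1/2}\le\rho\le\delta_n$. Since $\eta$ is arbitrary, it suffices to find parameters in Proposition 2.1 with $a(Nw)^{1/p}\ge\delta_n^{1-\gamma}\rho^\gamma$.

(i) Let $\sigma\le0$. Take $\kappa=0$, $N_1=h=1$ and $\tau=wn^{-p/2}$, with

$$(a,w,N)=\begin{cases}(\delta_n,\ \delta_n^{1/s},\ 1/w),&p<p_*;\\ (1,\ n^{-1/(2\mu)},\ w^{\sigma r}),&p\ge p_*.\end{cases}$$

In both cases $a=u(w)\le1$, $Nw\le1$ and $N^{1/r}a=w^\sigma\le\tau^\sigma$. So (2.1)–(2.3) hold, and $a(Nw)^{1/p}=\delta_n$.

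(ii) Let $\sigma>0$ and $p<p_*$. Take $\kappa=0$, $N_1=h=1$ and

$$a=\delta_n^{1-\gamma_0}\rho^{\gamma_0},\qquad w=(a\sqrt n)^{-1/\mu},\qquad N=1/w,\qquad\tau=(N^{1/r}a)^{1/\sigma}.$$

Since $n^{-1/2}\le a\le\delta_n$, we have $\tau\le w\le1$. Moreover,

$$(N\tau a^p)^\sigma=n^{s/(2\mu)}a^{p\sigma+1+s/\mu}=\rho^{p\sigma}.$$

Thus (2.1)–(2.3) hold, and $a(Nw)^{1/p}=\delta_n^{1-\gamma_0}\rho^{\gamma_0}$.

(iii) Let $\sigma>0$ and $p>1/\mu$. Take $N_1=N=N_\rho$ if $p<p_*$, and $N_1=N=1$ otherwise. By (3.1), $v=\rho/\delta(N)\le1$. Put $h=\bar wv^{-p/(p\mu-1)}$. Then

$$Nh\,u(h)^p=\rho^p,\qquad(Nh)^{p\mu-1}=(N/N_\rho)^{p\mu}\le1,\qquad u(h)\le\bar a\to0.$$

For either sign, set

$$x=v^{-p\gamma_\pm/(p\mu-1)},\qquad w=\bar wx,\qquad a=u(w)=\bar ax^{-\mu}.$$

Since $0\le\gamma_\pm\le1$, we have $\bar w\le w\le h$. Also $a(Nw)^{1/p}=\delta(N)v^{\gamma_\pm}$. Condition (2.2) becomes

$$(d/\bar w)^{\kappa-\sigma}\le x^{\kappa+\mu}\qquad\text{for }d\in\{\tau,w,h\}, \tag{3.2}$$

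and it implies $a_h\le1$.

For the plus sign, take $\kappa=k+1$ and $\tau=wn^{-p/2}$. Then (3.2) is an equality at $d=h$, so it holds for all $d\le h$. Furthermore $N\tau a_\tau^p\le n^{-p/2}$.

For the minus sign, take $\kappa=k$ and $\tau=\bar wv^{p/(p\sigma+1)}$. Then (3.2) is an equality at $d=\tau$, so it holds for all $d\ge\tau$. Furthermore $N\tau a_\tau^p=\delta(N)^p(\tau/\bar w)^{p\sigma+1}=\rho^p$.

Both choices are admissible, and the better one gives $\delta(N)^{1-\gamma_*}\rho^{\gamma_*}$. By (3.1), this equals $\delta_n(\rho/\delta_n)^{\gamma_*}$ if $p\ge p_*$, and $\delta_n(\rho/\delta_n)^{\zeta+(1-\zeta)\gamma_*}$ if $p<p_*$. Taking the largest applicable bound from (i)–(iii) finishes the proof. □

*Proof of Theorem 1.2.* By (1.4), we only need to bound $\rho_n^*(f)$. Write $\rho=\rho_n(f)$ and $y_0=2U_n(0)$. Then $y_0\lesssim\min\{\rho,\delta_n\}$ and $U_f^*\lesssim1$. Let $m(y)$ be the measure of $\{x\in[-L,L]:U_f^*(x)>y\}$. Since $\rho_n^*(f)^p=p\int_0^\infty y^{p-1}m(y)\,dy$ and $\eta$ is arbitrarily small, it suffices to prove

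$$y\,m(y)^{1/p}\preceq\delta_n^{1-\gamma}\rho^\gamma\qquad\text{uniformly for }y_0\le y\lesssim1. \tag{3.3}$$

Let $j$ be the largest level in $\mathcal H$ with $U_n(j)\le y/2$. Then $y\sim U_n(j)$, and $U_f^*(x)>y$ implies $B_j^*(x)>y/2$.

If $\sigma\le0$, we argue as in [2]. Chebyshev's inequality and (1.3) give

$$m(y)\lesssim\min\{1,y^{-r}2^{-jsr}\}\preceq\min\{1,y^{-p_*}n^{-sr/(2\mu)}\}.$$

This yields $y\,m(y)^{1/p}\preceq\delta_n$, which is (3.3).

Now let $\sigma>0$, and put $a_0=yn^{-\eta}$. If $B_j^*(x)>y/2$, then $\sum_{l\ge j}|Q_lf(x)|>y/2$. Levels beyond $C\ln n$ contribute $o(y)$ to this sum, and so do the coefficients with $|x-x_{lm}|>n^\eta2^{-l}$. Hence one of the remaining coefficients has modulus at least $a_0$. Unless $m(y)=0$, there is therefore a level $i_0\ge j$ with $N\ge1$ coefficients of modulus at least $a_0$ such that

$$y\,m(y)^{1/p}\preceq R:=a_0(Nw)^{1/p},\qquad w=2^{-i_0}.$$

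By the choice of $j$, (1.3) and (2.6),

$$1/n\le a_0\le u(w),\qquad N^{1/r}a_0\lesssim w^\sigma,\qquad Nw\preceq1. \tag{3.4}$$

(i) We first show that

$$R\preceq\delta(N)^{1-\gamma_*}\rho^{\gamma_*}\qquad\text{if }p>1/\mu. \tag{3.5}$$

Put $v=\rho/\delta(N)$, and let $\Gamma_\kappa=(a_0/\bar a)(w/\bar w)^{-\kappa}$ for real $\kappa$. By (3.4), $\Gamma_{-\mu}\le1$ and $\Gamma_\sigma\lesssim1$. For every $\kappa\ge0$,

$$\Big(\frac R{\delta(N)}\Big)^p=\Gamma_\kappa^{\frac{p\mu-1}{\kappa+\mu}}\,\Gamma_{-\mu}^{\frac{p\kappa+1}{\kappa+\mu}}\le\Gamma_\kappa^{\frac{p\mu-1}{\kappa+\mu}}. \tag{3.6}$$

Taking $\kappa=\sigma$ gives $R\lesssim\delta(N)$, which proves (3.5) when $v\ge1$.

For $v<1$, apply Proposition 2.2 with $\kappa=k$, and put $x=h/\bar w$. It gives

$$\frac a{\bar a}=\max\{\Gamma_kx^k,\Gamma_{k+1}x^{k+1}\}\preceq x^\sigma,\qquad x\min\{a/\bar a,\ x^{-\mu}\}^p\preceq v^p.$$

If the minimum is $a/\bar a$, then $\Gamma_k\preceq x^{\sigma-k}$ and $\Gamma_k^px^{pk+1}\preceq v^p$. Eliminating $x$ gives $\Gamma_k\preceq v^{p(\sigma-k)/(p\sigma+1)}$. By (3.6), $R\preceq\delta(N)v^{\gamma_-}$.

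If the minimum is $x^{-\mu}$, then $x^{1-p\mu}\preceq v^p$ and $\Gamma_{k+1}\preceq x^{\sigma-k-1}$. By (3.6), $R\preceq\delta(N)v^{\gamma_+}$. This proves (3.5).

When $p\ge p_*$, we have $\delta(N)\le\delta_n$ by (3.1), so (3.3) follows.

(ii) Let $p<p_*$, that is, $(1+s/\mu)/p>1/r$. By (3.4), $w^s\le(a_0\sqrt n)^{-s/\mu}$. Therefore

$$R^{1+s/\mu}\preceq(Nw)^{1/r}a_0^{1+s/\mu}\lesssim w^sa_0^{s/\mu}\le n^{-s/(2\mu)},$$

which means $R\preceq\delta_n$. It is thus enough to show $R\preceq\delta_n(\rho/\delta_n)^{\gamma'}$ for some $\gamma'\ge\gamma$. Proposition 2.2 with $\kappa=0$ provides $h$ such that

$$Nh\preceq1,\qquad N^{1/r}a_0\preceq h^\sigma,\qquad Nh\min\{a_0,u(h)\}^p\preceq\rho^p.$$

Suppose first that $a_0\le u(h)$. Eliminating $h$ gives $N^sa_0^{p\sigma+1}\preceq\rho^{p\sigma}$. The number $e=p\sigma+1+s/\mu$ exceeds $ps$, so

$$R^e\preceq(Nw)^sa_0^e\le n^{-s/(2\mu)}N^sa_0^{p\sigma+1}\preceq\delta_n^{1+s/\mu}\rho^{p\sigma}.$$

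This is the required bound with $\gamma'=\gamma_0$.

Suppose next that $a_0>u(h)$. Then $h>w$ and $Nn^{-p/2}h^{1-p\mu}\preceq\rho^p$. If $p\le1/\mu$, we get $R^p\le Nn^{-p/2}w^{1-p\mu}\preceq\rho^p$, so $\gamma'=1$ works. If $p>1/\mu$, then $Nh\preceq1$ gives $N\preceq N_\rho$. Now (3.5) and (3.1) give the bound with $\gamma'=\zeta+(1-\zeta)\gamma_*$. This proves (3.3) in all cases. □

*Proof of Corollary 1.1.* The rate of $\mathcal R_n(n^{-z})$ follows from the two theorems. The upper bound in (1.5) follows from Theorem 1.2 and $\rho_n(f)\ge n^{-1/2}$. The left side of (1.5) is at least $n^z\mathcal R_n(n^{-z})$, and letting $z\uparrow1/2$ gives the lower bound.

For (1.6), note that its first entry equals $(1-\gamma_0)(1-2\theta)$ when $p<p_*$. The other two entries come from the identities

$$(1-\max\{\zeta,0\})(1-2\theta)=\frac{\mu-1/p}{\sigma+\mu},\qquad1-\gamma_-=\frac{(pk+1)(\sigma+\mu)}{(p\sigma+1)(k+\mu)},\qquad1-\gamma_+=\frac{\sigma+\mu}{k+1+\mu}.$$

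If $p\le1/\mu$, the last two entries are nonpositive. If $p\ge p_*$, the first entry is at most $(\mu-1/p)/(\mu(p\sigma+1))$. This does not exceed the second entry, because $(pk+1)/(k+\mu)\ge1/\mu$. Hence (1.6) holds in every case. □

## 4. Conclusions

For Meyer wavelets, under (T1)–(T3) and for a sufficiently large radius $M$, replacing the bias envelope in the oracle inequality of [2] by the true bias costs $n^{(1-\gamma)(1/2-\theta)+o(1)}$ on the Besov class $\mathcal F$. No estimator pays a smaller power of $n$, and the estimator of [2] pays this one without knowing $s$, $r$ or $q$. The three entries of (1.6) come from hidden splines of degrees $0$, $k$ and $k+1$. We have not determined the factors $n^{o(1)}$, and our proofs do not cover wavelets of finite regularity.
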